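\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\nkl}{n^*_{\mathrm{KL}}}
\newcommand{\ntv}{n^*_{\mathrm{TV}}}
\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\Rep}{\mathtt{Repair}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\tr}{\operatorname{tr}}

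\title{The Sample Complexity of Synthetic-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic-powered inference combines a small real sample with a generator of unknown quality, under an error bound that holds whatever the generator does. How many real datapoints can such a generator replace, and how fast does its value decay with its quality? This paper answers both questions for general inference tasks. Suppose that, for every real distribution $P$, a task can be solved from $m$ real datapoints when the generator $Q$ equals $P$. We show that $m+13m^2\,\KL(P\|Q)$ real datapoints then suffice for an arbitrary $Q$, with the same error bound. In the worst case over tasks, this is optimal up to an absolute constant at every level of the divergence. The upper bound comes from \emph{generator repair}, a wrapper that uses the failures of a given procedure to correct the generator. On a finite sample space $\Z$, it follows that a perfect generator replaces at most $O(m^2\log|\Z|)$ real datapoints, and that this many draws from it are as useful as the generator itself. Both bounds are attained. We also obtain a square-root version of Fano's inequality for synthetic-powered procedures. As an application, feature-conditional coverage over a $d$-dimensional class can be certified from order $\sqrt d$ real datapoints. This order is optimal, whereas real data alone can require order $d$.
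\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Conformal prediction~\cite{vovk} and related methods turn a held-out sample into finite-sample guarantees for any predictive model. Stronger guarantees take more held-out data. Marginal coverage needs only a modest calibration set, but accurate coverage across many subpopulations needs a sample that grows with their complexity~\cite{areces}. Trusted data are often scarce, while a generative model can supply synthetic data cheaply.

Bashari et al.~\cite{spi} showed that synthetic data can be used without being trusted. Their method, synthetic-powered predictive inference (SPI), makes two promises. The first is a \emph{guardrail}: an error bound that holds for every real distribution $P$ and every synthetic distribution $Q$. The second is that the output is informative when $Q$ is close to $P$. The same authors later extended this design to risk control and hypothesis testing~\cite{gespi}. These works construct particular procedures, and they raise a question about the whole approach: \emph{How many real datapoints can a generator replace, and how does this number depend on the quality of the generator?}

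One might expect no general answer. A procedure may discard the generator at the first sign of a mismatch, and $m$ real datapoints can already reveal a Kullback--Leibler (KL) divergence of order $1/m$. More real data only make the mismatch easier to see. Nor can we simply learn $P$ and use the estimate as the generator, since that takes a sample proportional to the size of the sample space. We show that a single law nevertheless governs all tasks. Appendix~\ref{sec:related} reviews earlier work and the sources of our techniques.

\subsection{Preview of the method and main contributions}

Our main tool is \emph{generator repair}. It takes any synthetic-powered procedure and reweights the generator using batches of $m$ real datapoints. If the procedure performs poorly with the current generator, one batch lowers the KL divergence from the real distribution by order $1/m$. Since the divergence cannot become negative, poor performance cannot last long. The repaired generator need not be close to $P$; it only has to work for the procedure at hand. The guardrail is preserved exactly.

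We pair this method with matching lower bounds. Consider all tasks for which $m$ real datapoints suffice, for every $P$, when the generator is perfect but untrusted. Table~\ref{tab:main} gives the largest sample complexity among these tasks when the generator is imperfect, absent, or seen only through a finite sample.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Generator & Datapoints needed & Result\\
\midrule
$\KL(P\|Q)\le\kappa$ & $\Theta(m+m^2\kappa)$ real & Theorem~\ref{thm:law}\\
$\dtv(P,Q)\le\Delta$ & $\Theta(m^2\Delta\log|\Z|)$ real & Corollary~\ref{cor:tv}\\
None & $\Theta(m^2\log|\Z|)$ real & Corollary~\ref{cor:tv}\\
$Q=P$, seen through samples & $m$ real and $\Theta(m^2\log|\Z|)$ synthetic & Corollary~\ref{cor:finite}\\
\bottomrule
\end{tabular}
\caption{\textbf{The value of a generator.} Here $\Z$ is the sample space and $m\ge800$. The last three rows assume $m^5\le|\Z|<\infty$, and the second assumes $\Delta\ge800/m$. All constants are absolute.}
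\label{tab:main}
\end{table}

Quadratic gaps between verifying and learning were known for specific problems~\cite{mutreja,bun,gerber}. Our bound holds for arbitrary tasks and distributions. It also shows that the quadratic rule needs a correction in general: the factor $\log|\Z|$ cannot be removed.

Read in reverse, the upper bound turns classical lower bounds into lower bounds for all synthetic-powered procedures (Corollary~\ref{cor:fano}). We apply this to feature-conditional coverage, a direction left open in~\cite{spi}. We give a procedure that uses $O(\sqrt d/\ep^2)$ real datapoints for any $d$-dimensional class of weight functions, and we show that this rate is optimal (Theorem~\ref{thm:cond}).

\section{Problem setup}\label{sec:setup}

The real datapoints $Z_1,Z_2,\dots$ are i.i.d.\ from an unknown distribution $P$ on a space $\Z$. We take $\Z$ to be countable, only to avoid questions of measurability. We write $[m]=\{1,\dots,m\}$ and $z_{1:m}=(z_1,\dots,z_m)$, and $\log$ is the natural logarithm.

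A \emph{generator} is any distribution on $\Z$. The generator supplied to the user is $Q$, and $R$ denotes a generic one. A \emph{procedure} with $m$ real datapoints is a randomized map $\Alg(z_{1:m},R)$. It may use $R$ in any way, for instance by sampling from it or by evaluating its probabilities.

We judge a procedure by two quantities. The \emph{loss} $\ell(a,P)\ge0$ of an output $a$ measures invalidity, such as miscoverage, and may depend on the unknown $P$. The \emph{cost} $c(a,z_{1:m})\in[0,1]$ measures inefficiency and is computable from the output and the data. Examples are the indicator of a trivial prediction set, or the normalized size of the set at a held-out feature. With $Z_{1:m}\sim P^m$, define
\[
\risk(P,R)=\E\,\ell\big(\Alg(Z_{1:m},R),P\big),\qquad
\cost(P,R)=\E\,c\big(\Alg(Z_{1:m},R),Z_{1:m}\big).
\]
A guardrail is a bound on $\risk(P,R)$ for all $P$ and $R$. Efficiency under a perfect generator is a bound
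\begin{equation}\label{eq:perfect}
\cost(R,R)\le\delta\qquad\text{for every distribution }R.
\end{equation}

To discuss sample complexity, we use the following special case. A \emph{task} consists of a set of actions and a rule that says, for each $P$, which actions are \emph{correct}. A procedure outputs an action or abstains. Its loss is the indicator of an incorrect action, which we call an error. Its cost is the indicator of abstention.
\begin{itemize}[leftmargin=*]
\item A task is \emph{$m$-certifiable} if some procedure with $m$ real datapoints errs with probability at most $1/10$ for all $(P,Q)$, and abstains with probability at most $1/10$ whenever $Q=P$.
\item A procedure \emph{solves} the task on a set $\mathcal S$ of pairs $(P,Q)$ if it errs with probability at most $1/10$ for all pairs, and abstains with probability at most $1/4$ for pairs in $\mathcal S$.
\end{itemize}
On $\mathcal S$, such a procedure outputs a correct action with probability at least $0.65$. Let $\nkl(\kappa)$ be the least number of real datapoints with which the task can be solved on $\{\KL(P\|Q)\le\kappa\}$. Define $\ntv(\Delta)$ in the same way for $\{\dtv(P,Q)\le\Delta\}$, where $\dtv$ is the total variation distance. In particular, $\ntv(1)$ is the sample complexity with real data alone.

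\subsection{Background: using an imperfect generator as it is}

If \eqref{eq:perfect} holds and we run $\Alg$ with $Q\neq P$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\cost(P,Q)\le\delta+\dtv(P^m,Q^m)\le\delta+\sqrt{m\,\KL(P\|Q)/2}.
\end{equation}
This says nothing once $\KL(P\|Q)\ge2/m$. Our aim is a bound that improves with additional real data and requires no further assumption on $\Alg$.

\section{Methodology}

\subsection{Generator repair}\label{sec:repair}

Fix a procedure $\Alg$ with $m$ real datapoints and a parameter $\lambda>0$. We are given $n=mT$ real datapoints, split into $T$ batches of size $m$. The method, called $\Rep$, has three steps.

\paragraph{Step 1. Give more weight to batches on which the procedure fails.}
For the current generator $R$, set
\[
G_m(z_{1:m})=\E\exp\big\{\lambda\,c(\Alg(z_{1:m},R),z_{1:m})\big\},
\]
where the expectation is over the randomness of $\Alg$. The weight of an incomplete batch is the average weight of its synthetic completions:
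\[
G_{j-1}(z_{1:j-1})=\sum_{z\in\Z}R(z)\,G_j(z_{1:j-1},z),\qquad j=m,\dots,1.
\]
All these weights lie in $[1,e^\lambda]$.

\paragraph{Step 2. Update the generator along a real batch.}
Given a real batch $Z_{1:m}$, define
\begin{equation}\label{eq:update}
R^+(z)=R(z)\cdot\frac1m\sum_{j=1}^m r_j(z),\qquad
r_j(z)=\frac{G_j(Z_{1:j-1},z)}{G_{j-1}(Z_{1:j-1})}.
\end{equation}
Each $r_j$ has mean one under $R$, so $R^+$ is a distribution. The update favors datapoints that would push $\Alg$ toward failure if they came next in the real batch. If $\Alg$ fails more often on real batches than on synthetic ones, then $R$ produces too few such datapoints. The next lemma makes this precise.

\begin{lemma}\label{lem:progress}
If $\KL(P\|R)<\infty$ and $Z_{1:m}\sim P^m$, then
\[
\KL(P\|R)-\E\,\KL(P\|R^+)\ \ge\ \frac1m\Big[\lambda\,\cost(P,R)-\log\big(1+(e^\lambda-1)\,\cost(R,R)\big)\Big].
\]
\end{lemma}

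All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Step 3. Run the procedure with a repaired generator.}
Start from $Q_1=Q$. For $t<T$, let $Q_{t+1}=Q_t^+$, computed from the $t$-th batch. Draw $\tau$ uniformly from $[T]$, and run $\Alg$ on the last batch with the generator $Q_\tau$. The output and the cost of $\Rep$ are those of this final run.

\subsection{Simplifying the computation of the update}

Formula \eqref{eq:update} involves sums over $\Z^m$, but sampling from $R^+$ does not require them. Draw $J$ uniformly from $[m]$, and then repeat the following trial with $J$ fixed. Complete the real prefix $Z_{1:J-1}$ with fresh draws $\tilde Z_{J:m}$ from $R$, run $\Alg$ on this batch with generator $R$, and record the cost $c$. With probability $e^{\lambda(c-1)}$, stop and return $\tilde Z_J$.

\begin{proposition}\label{prop:sampler}
The returned datapoint has law $R^+$, and the expected number of trials is at most $e^\lambda$.
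\end{proposition}

Thus, if $\Alg$ needs only samples from its generator, as SPI does, then so does $\Rep$. Algorithm~\ref{alg:repair} gives this implementation.

\subsection{Theoretical guarantees}

The first result holds for any procedure, loss and cost.

\begin{theorem}[Guardrail and efficiency after repair]\label{thm:repair}
For all distributions $P$ and $Q$, the risk of $\Rep$ is at most $\sup_R\risk(P,R)$. If $\Alg$ satisfies \eqref{eq:perfect}, then the expected cost of $\Rep$ with $n=mT$ real datapoints is at most
\begin{equation}\label{eq:main}
\frac{\log\big(1+(e^\lambda-1)\delta\big)}{\lambda}+\frac{m^2\,\KL(P\|Q)}{\lambda\,n}.
\end{equation}
\end{theorem}

The choice $\lambda=\log2$ requires no knowledge of the quality of $Q$, and bounds the expected cost by $1.45\,(\delta+m^2\KL(P\|Q)/n)$. By Hoeffding's lemma, the first term of \eqref{eq:main} is also at most $\delta+\lambda/8$. So when $\KL(P\|Q)\le\kappa$, the choice $\lambda=m\sqrt{8\kappa/n}$ gives the bound
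\[
\delta+m\sqrt{\kappa/(2n)}.
\]
At $n=m$ this is \eqref{eq:pinsker}, and it decreases to $\delta$ as $n$ grows.

The next theorem is our main result. It shows that no method can improve on the dependence on $m$ and $\kappa$ in general.

\begin{theorem}[Sample complexity with an imperfect generator]\label{thm:law}
Every $m$-certifiable task satisfies
\[
\nkl(\kappa)\le m+13m^2\kappa\qquad\text{for all }\kappa\ge0.
\]
Conversely, there is an absolute constant $c_0>0$ such that, for every $m\ge800$ and $\kappa\ge0$, some $m$-certifiable task on a finite sample space has
\[
\nkl(\kappa)\ge c_0\,(m+m^2\kappa).
\]
\end{theorem}

The upper bound also limits what a \emph{perfect} generator can do. If a task is hard when $P$ is known to lie in a KL ball, then $m$ cannot be small.

\begin{corollary}[Square-root Fano inequality]\label{cor:fano}
Suppose that $\KL(P_i\|Q)\le\kappa$ for a finite family of distributions $(P_i)$ and some $Q$. Suppose also that each action is correct for at most a fraction $e^{-H}$ of the family, where $H\ge2$. Then $\nkl(\kappa)\ge0.3H/\kappa$, and the task is $m$-certifiable only if
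\[
m\ge\frac{\sqrt H}{10\,\kappa}.
\]
\end{corollary}

The first conclusion is the classical Fano bound. The second says that synthetic data can at best replace the entropy $H$ by its square root.

\begin{remark}\label{rem:uniform}
The uniform level $\delta$ in \eqref{eq:perfect} cannot be replaced by $\cost(P,P)$. Let $P$ be uniform on a random half of a finite set $\Z$, and let $Q$ be uniform on $\Z$, so that $\KL(P\|Q)=\log2$. A perfect generator reveals a set of size $|\Z|/2$ with full coverage, and $O(1)$ real datapoints verify that its coverage exceeds $0.9$. Given only $Q$ and $n$ real datapoints, any set of that size has expected coverage at most $1/2+2n/|\Z|$. Our results therefore concern guarantees that are promised for every distribution, or for every distribution in a convex model (Corollary~\ref{cor:convex}).
\end{remark}

\subsection{Changing the starting generator}

Generator repair can start from any distribution, and it can be run on synthetic batches as well as real ones. This freedom gives the remaining rows of Table~\ref{tab:main}.

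\subsubsection{Total variation errors, and no generator at all}

The KL divergence is infinite if the generator misses part of the support of $P$. On a finite space, we can avoid this by mixing $Q$ with the uniform distribution.

\begin{corollary}\label{cor:tv}
Every $m$-certifiable task on a finite space $\Z$ satisfies
\[
\ntv(\Delta)\le14m+13m^2\Delta\log\big((m+1)|\Z|\big),\qquad \ntv(1)\le m+13m^2\log|\Z|.
\]
Conversely, let $m\ge800$, $b\ge5\log_2m$ and $\Delta\in[800/m,1]$. Then some $m$-certifiable task with $|\Z|\le2^b$ has $\ntv(\Delta)\ge c_1m^2\Delta\,b$, where $c_1>0$ is an absolute constant.
\end{corollary}

So if a datapoint is described by $b$ bits, a perfect generator is worth at most $O(m^2b)$ real datapoints. By contrast, learning $P$ in total variation can take order $2^b$ datapoints.

\subsubsection{A finite synthetic dataset}

The same quantity determines how much synthetic data is worth generating.

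\begin{corollary}\label{cor:finite}
Every $m$-certifiable task on a finite space can be solved on $\{P=Q\}$ from $m$ real datapoints and at most $13m^2\log|\Z|$ draws from $Q$, with no other access to $Q$. Conversely, for the task in Corollary~\ref{cor:tv} with $\Delta=1$, doing so from $n$ real and $N$ synthetic datapoints requires $n+N\ge c_1m^2b$.
\end{corollary}

\subsubsection{Synthetic labels for real features}

Often only the labels are scarce~\cite{ppi,chenli}. The feature distribution can then be treated as known, which restricts $P$ to a convex set.

\begin{corollary}\label{cor:convex}
Let $\mathcal M$ be a convex set of distributions that is closed in total variation, and restrict all distributions and generators in Section~\ref{sec:setup} to $\mathcal M$. Then the upper bound of Theorem~\ref{thm:law} still holds. In particular, let $\Z=\X\times\Y$ with $\Y$ finite, and let $\mathcal M=\{P:P_X=\mu\}$. Then every $m$-certifiable task can be solved from $m+13m^2\log|\Y|$ real datapoints with no generator.
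\end{corollary}

In this setting $\KL(P\|Q)$ is the excess log loss of the synthetic labeler. For binary labels, no labeler can replace more than $O(m^2)$ real labels, however rich the feature space is.

\section{Applications}

\subsection{Feature-conditional coverage}

Let $\Z=\X\times\Y$. Fix levels $\alpha,\ep\in(0,1)$, a nonconformity score $s(x,y)$, and a bounded feature map $\phi:\X\to\mathbb R^d$. A \emph{threshold rule} $C$ includes in $C(x)$ every $y$ with $s(x,y)<t(x)$, and with probability $u(x)$ it also includes those with $s(x,y)=t(x)$. The task is to output a threshold rule such that
\begin{equation}\label{eq:cond}
\Big|\E_P\big[f(X)\big(\mathbf 1\{Y\notin C(X)\}-\alpha\big)\big]\Big|\le\ep
\quad\text{for all }f=\beta^\top\phi\text{ with }\sup_x|f(x)|\le1.
\end{equation}
This is the guarantee of Gibbs, Cherian and Cand\`es~\cite{gibbs}, required here conditionally on the calibration data. If $\phi$ lists the indicators of $d$ groups that partition $\X$, it says that the coverage of a group differs from $1-\alpha$ by at most $\ep$ on average. The feature distribution is unknown and may differ from that of the generator.

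\begin{theorem}[Conditional coverage from $\sqrt d$ real datapoints]\label{thm:cond}
There are absolute constants $C_1,c_2>0$ such that the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The task \eqref{eq:cond} is $m$-certifiable whenever $m\ge C_1\sqrt d/\ep^2$. Consequently, $\nkl(\kappa)=O(\sqrt d/\ep^2+d\kappa/\ep^4)$.
\item Let $\X=[d]$ with $d\ge16$, $\Y=\{0,1\}$ and $s(x,y)=y$, and let $\phi(x)$ be the $x$-th basis vector. Suppose that $4\ep\le\min\{\alpha,1-\alpha\}$, and put $\kappa_0=16\ep^2/(\alpha(1-\alpha))$. Then the task is $m$-certifiable only if $m\ge c_2\,\alpha(1-\alpha)\sqrt d/\ep^2$. Moreover,
\[
\ntv(1)\ge\nkl(\kappa_0)\ge c_2\,\alpha(1-\alpha)\,d/\ep^2.
\]
\end{enumerate}
\end{theorem}

For fixed $\alpha$, a good generator thus lowers the number of real datapoints from at least order $d/\ep^2$ to order $\sqrt d/\ep^2$, and no procedure does better. Since $d/\ep^2\asymp m^2\kappa_0$ when $m\asymp\sqrt d/\ep^2$, this standard conformal task attains the bound of Theorem~\ref{thm:law} at $\kappa=\kappa_0$.

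\subsection{A prediction task with a more than quadratic gain}\label{sec:hard}

The lower bounds in Table~\ref{tab:main} all come from one family of tasks. Fix integers $k\ge1$ and $D\ge12$, and a level $\alpha\in(0,1/2]$. Let $V=\mathbb F_2^{2D}$, with the symplectic form
\[
\omega(y,y')=\sum_{i=1}^D\big(y_iy'_{D+i}+y_{D+i}y'_i\big)\in\mathbb F_2 .
\]
A datapoint $(x,y)\in\Z=[k]\times V$ consists of a group $x$ and a label $y$. Two datapoints $(x,y)$ and $(x',y')$ \emph{conflict} if $x=x'$ and $\omega(y,y')=1$. There are two kinds of actions:
\begin{itemize}[leftmargin=*]
\item a prediction set $C\subset\Z$ with at most $L=4k2^D$ elements, which is correct if $P(C)\ge1-\alpha$;
\item a flag, which is correct if the support of $P$ contains two conflicting datapoints.
\end{itemize}

\begin{proposition}\label{prop:hard}
This task has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
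\item It is $m$-certifiable whenever $m\ge400\sqrt k/\alpha$.
\item There are a generator $Q$ and a finite family $(P_\Lambda)$, with $\KL(P_\Lambda\|Q)\le2\alpha D$ and $\dtv(P_\Lambda,Q)\le2\alpha$, for which the following holds. Any procedure given $Q$ and $n\le kD/(24\alpha)$ real datapoints outputs a correct action with probability at most $1/2$ under some $P_\Lambda$.
\item $\nkl(0)\ge1/(4\alpha)$.
\end{enumerate}
\end{proposition}

Part (a) rests on an uncertainty principle. A distribution that is too spread out to have a small prediction set produces a conflict within about $\sqrt k/\alpha$ draws, whatever the value of $D$. Part (b) uses distributions that live on a hidden conflict-free subspace in each group. Locating such a subspace takes order $D$ draws. For fixed $k$ and $\alpha$, the number $m$ stays bounded while the real-only sample complexity grows with $D$, so no bound in terms of $m$ alone is possible.

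\section{Discussion}

We determined, up to absolute constants and in the worst case over tasks, how many real datapoints an untrusted generator can replace. The result also simplifies the design of synthetic-powered methods. It is enough to prove a guardrail and to analyze the case $Q=P$; generator repair then supplies a guarantee for every other $Q$.

Several limitations remain. First, a particular task may tolerate a poor generator better than the worst case suggests, and we have not characterized $\nkl(\kappa)$ task by task. Second, gains that occur only at favorable distributions can be larger than our bounds, as Remark~\ref{rem:uniform} shows. Third, we have counted real datapoints and not computation. The sampler in Algorithm~\ref{alg:repair} is recursive, so the number of draws from $Q$ can grow exponentially with $T$. Finding an efficient version and evaluating it on data are natural next steps.

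\begin{thebibliography}{99}\small
\bibitem{ppi} A.~N. Angelopoulos, S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic. Prediction-powered inference. \emph{Science}, 382, 2023.
\bibitem{areces} F.~Areces, C.~Cheng, J.~Duchi, and R.~Kuditipudi. Two fundamental limits for uncertainty quantification in predictive inference. In \emph{COLT}, 2024.
\bibitem{barron} A.~R. Barron. Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}. Springer, 1987.
\bibitem{spi} M.~Bashari, R.~M. Lotan, Y.~Lee, E.~Dobriban, and Y.~Romano. Synthetic-powered predictive inference. arXiv:2505.13432, 2025.
\bibitem{gespi} M.~Bashari, Y.~Lee, R.~M. Lotan, E.~Dobriban, and Y.~Romano. General synthetic-powered inference. In \emph{ICML}, 2026. arXiv:2509.20345.
\bibitem{advice} A.~Bhattacharyya, D.~Choo, P.~George John, and T.~Gouleakis. Learning multivariate Gaussians with imperfect advice. In \emph{ICML}, 2025.
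\bibitem{brandao} F.~G.~S.~L. Brand\~ao and A.~W. Harrow. Quantum de Finetti theorems under local measurements with applications. In \emph{STOC}, 2013.
\bibitem{bun} M.~Bun, R.~Desai, and R.~Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
\bibitem{tolerance} C.~L. Canonne, A.~Jain, G.~Kamath, and J.~Li. The price of tolerance in distribution testing. In \emph{COLT}, 2022.
\bibitem{chenli} Q.~Chen and B.~Li. How synthetic labels improve conformal prediction: A perspective on conditional coverage. arXiv:2609.33482, 2026.
\bibitem{chenqin} S.~X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics}, 38, 2010.
\bibitem{chiesa} A.~Chiesa and T.~Gur. Proofs of proximity for distribution testing. In \emph{ITCS}, 2018.
\bibitem{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3, 1975.
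\bibitem{oi} C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona. Outcome indistinguishability. In \emph{STOC}, 2021.
\bibitem{gerber} P.~R. Gerber and Y.~Polyanskiy. Likelihood-free hypothesis testing. \emph{IEEE Transactions on Information Theory}, 70, 2024.
\bibitem{gibbs} I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es. Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society, Series B}, 87, 2025.
\bibitem{goldwasser} S.~Goldwasser, G.~N. Rothblum, J.~Shafer, and A.~Yehudayoff. Interactive proofs for verifying machine learning. In \emph{ITCS}, 2021.
\bibitem{gkk} A.~Gollakota, A.~R. Klivans, and P.~K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In \emph{STOC}, 2023.
\bibitem{gross} D.~Gross, S.~Nezami, and M.~Walter. Schur--Weyl duality for the Clifford group with applications. \emph{Communications in Mathematical Physics}, 385, 2021.
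\bibitem{hardt} M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.
\bibitem{jia} Z.~Jia and Y.~Polyanskiy. Gaussian sequence model: Sample complexities of testing, estimation and LFHT. arXiv preprint, 2025.
\bibitem{kong} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.
\bibitem{montanaro} A.~Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.
\bibitem{mutreja} S.~Mutreja and J.~Shafer. PAC verification of statistical algorithms. In \emph{COLT}, 2023.
\bibitem{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
\bibitem{sandroni} A.~Sandroni. The reproducible properties of correct forecasts. \emph{International Journal of Game Theory}, 32, 2003.
\bibitem{taylor} D.~E. Taylor. \emph{The Geometry of the Classical Groups}. Heldermann, 1992.
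\bibitem{ttv} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.
\bibitem{vovk} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{yang} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.
\end{thebibliography}

\appendix

\section{Algorithmic details}

\begin{algorithm}[!ht]
\caption{Generator repair ($\Rep$) from samples}
\label{alg:repair}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Real batches $Z^{(1)}_{1:m},\dots,Z^{(T)}_{1:m}$; sampler $Q_1=Q$; procedure $\Alg$; cost $c$; parameter $\lambda$.
\STATE For $t=1,\dots,T-1$, define a call to the sampler $Q_{t+1}$ as follows:
\STATE \quad Draw $J$ uniformly from $[m]$.
\STATE \quad Draw $\tilde Z_{J:m}$ from $Q_t$, and set $B=(Z^{(t)}_{1:J-1},\tilde Z_{J:m})$.
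\STATE \quad With probability $\exp\{\lambda(c(\Alg(B,Q_t),B)-1)\}$ return $\tilde Z_J$; otherwise go back to line 4.
\STATE Draw $\tau$ uniformly from $[T]$.
\STATE \textbf{Output:} $\Alg(Z^{(T)}_{1:m},Q_\tau)$.
\end{algorithmic}
\end{algorithm}

\section{Related work}\label{sec:related}

The guardrail formulation is due to Bashari et al.~\cite{spi,gespi}, who bound the error of their procedures by total variation distances between real and synthetic quantities. Prediction-powered inference~\cite{ppi} instead removes the bias of synthetic labels using paired real labels. Chen and Li~\cite{chenli} use that idea to improve conditional coverage, with a marginal finite-sample guarantee and fixed-dimensional expansions of the conditional error. Theorem~\ref{thm:cond} gives a finite-sample conditional guarantee with the optimal dependence on the dimension.

A generator can be viewed as an untrusted prover, in the sense of~\cite{chiesa,goldwasser}. The closest earlier results show, for specific problems, that verifying is at most quadratically cheaper than learning. They cover VC classes~\cite{mutreja}, testable learning~\cite{gkk}, and identity testing against a class of Boolean functions~\cite{bun}. Gerber and Polyanskiy~\cite{gerber} observed that, in several nonparametric classes, estimation to accuracy $\ep$ takes about $\ep^2m^2$ samples when testing takes $m$. Jia and Polyanskiy~\cite{jia} studied this relation in orthosymmetric Gaussian sequence models. It has the form of Theorem~\ref{thm:law} with $\kappa\asymp\ep^2$. The effect of an imperfect reference distribution has been studied for testing in total variation~\cite{tolerance} and for learning Gaussians~\cite{advice}. To our knowledge, neither a bound for arbitrary tasks nor the matching lower bounds appear in this literature.

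Generator repair combines two known ideas. Reweighting a distribution until no distinguisher succeeds, with a potential function to bound the number of rounds, is standard in boosting and related areas~\cite{ttv,hardt}. Dwork et al.~\cite{oi} treat distinguishers that see several samples by a hybrid argument. The average over prefixes in \eqref{eq:update} is the progressive mixture of Barron~\cite{barron,yang}, applied here to the tilted law proportional to $G_m\cdot R^m$. This combination yields progress of order $1/m$ per batch, which is what makes the final bound sharp.

Two further results motivated the upper bound. Sandroni~\cite{sandroni} showed that an uninformed forecaster can pass any finite-horizon test that passes the truth. That forecaster may announce an arbitrary joint law, whereas a generator must announce a product law. In a Bayesian setting, conditioning on at most $n$ terms of an exchangeable sequence makes $m$ further terms nearly independent, with KL error $O(m^2\log|\Z|/n)$; see~\cite{rt,brandao}. This suggested the rate in Corollary~\ref{cor:tv}.

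The construction in Section~\ref{sec:hard} is inspired by stabilizer states, which can be tested from a constant number of copies~\cite{gross} but take linearly many copies to learn~\cite{montanaro}. The statistic behind Theorem~\ref{thm:cond}(a) is a standard inner-product statistic~\cite{chenqin,kong}. Here the generator supplies the whitening, and the analysis makes no assumption on the real covariance.

\section{Technical background}\label{sec:facts}

We use the following standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Chernoff bounds.} If $B$ is binomial with mean $\mu$ and $u\in[0,1]$, then $\PP\{B\le(1-u)\mu\}\le e^{-u^2\mu/2}$ and $\PP\{B\ge(1+u)\mu\}\le e^{-u^2\mu/3}$.
\item \emph{Fano's inequality.} For probability laws $\nu,\nu'$ and any event $E$, we have $\nu(E)\log(1/\nu'(E))\le\KL(\nu\|\nu')+\log2$.
\item \emph{Information projection}~\cite{csiszar}. Let $\mathcal M$ be convex and closed in total variation, and suppose that $\KL(P\|R)<\infty$ for some $P\in\mathcal M$. Then there is $R^*\in\mathcal M$ with $\KL(P\|R^*)\le\KL(P\|R)$ for all $P\in\mathcal M$.
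\item \emph{Symplectic geometry}~\cite{taylor}. A subspace $W\subset V$ is \emph{isotropic} if $\omega$ vanishes on $W\times W$, and \emph{Lagrangian} if in addition $\dim W=D$. The subspace $W^\perp=\{y:\omega(y,w)=0\text{ for all }w\in W\}$ has dimension $2D-\dim W$. By Witt's theorem, every linear bijection between isotropic subspaces extends to a linear bijection of $V$ that preserves $\omega$.
\item \emph{Fourth moments.} If $A$ is a sum of $r$ independent copies of a random vector $w$, then
\[
\E\|A\|^4\le C_0\big[(\E\|A\|^2)^2+r\,\E\|w\|^4\big],\qquad C_0=128.
\]
Indeed, expanding the fourth power gives $\E\|A-\E A\|^4\le3(\E\|A-\E A\|^2)^2+r\,\E\|w-\E w\|^4$. It remains to use $\|a+b\|^4\le8\|a\|^4+8\|b\|^4$ and Jensen's inequality.
\end{enumerate}

\section{Mathematical proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:progress}}

Let $Z'\sim P$ be independent of the batch. Each $r_j$ takes values in $[e^{-\lambda},e^\lambda]$, so all expectations below are finite. By \eqref{eq:update} and concavity of the logarithm,
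\[
\KL(P\|R)-\E\,\KL(P\|R^+)=\E\log\Big(\frac1m\sum_{j=1}^mr_j(Z')\Big)\ge\frac1m\sum_{j=1}^m\E\log r_j(Z').
\]
The function $r_j$ depends on the batch only through $Z_{1:j-1}$, and $(Z_{1:j-1},Z')$ has the same law as $Z_{1:j}$. Hence
\[
\E\log r_j(Z')=\E\log G_j(Z_{1:j})-\E\log G_{j-1}(Z_{1:j-1}).
\]
The sum over $j$ telescopes to $\E\log G_m(Z_{1:m})-\log G_0$. Jensen's inequality, applied to the randomness of $\Alg$, gives $\E\log G_m(Z_{1:m})\ge\lambda\,\cost(P,R)$. Finally, $G_0$ is the mean of $e^{\lambda c}$ when the batch is drawn from $R^m$. Since $e^{\lambda c}\le1+(e^\lambda-1)c$ for $c\in[0,1]$, we have $G_0\le1+(e^\lambda-1)\,\cost(R,R)$. \qed

\subsection{Proof of Proposition~\ref{prop:sampler}}

Given $J=j$, a trial stops and returns $z$ with probability $e^{-\lambda}R(z)\,G_j(Z_{1:j-1},z)$. Summing over $z$, it stops with probability $e^{-\lambda}G_{j-1}(Z_{1:j-1})\ge e^{-\lambda}$. The trials are independent, so the returned datapoint has law $R(z)r_j(z)$. Averaging over $j$ gives $R^+$. \qed

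\subsection{Proof of Theorem~\ref{thm:repair}}

The generator $Q_\tau$ is independent of the last batch. So the risk of $\Rep$ is $\E\,\risk(P,Q_\tau)$, which proves the first claim. For the same reason, its expected cost is $T^{-1}\sum_{t=1}^T\E\,\cost(P,Q_t)$.

For the second claim we may assume $\KL(P\|Q)<\infty$. For the analysis only, define $Q_{T+1}=Q_T^+$ from the last batch. The $t$-th batch is independent of $Q_t$, so Lemma~\ref{lem:progress} applies conditionally on $Q_t$. Together with \eqref{eq:perfect}, it gives
\[
\lambda\,\E\,\cost(P,Q_t)\le\log\big(1+(e^\lambda-1)\delta\big)+m\big[\E\,\KL(P\|Q_t)-\E\,\KL(P\|Q_{t+1})\big].
\]
Sum over $t\in[T]$, use $\KL(P\|Q_{T+1})\ge0$, and divide by $\lambda T=\lambda n/m$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

\paragraph{Part (a).}
Given a generator $R$, let $C$ consist of its $L$ most probable points, with ties broken in a fixed order. If two of the $m$ real datapoints conflict, output the flag. Otherwise, output $C$ if at most $3\alpha m/4$ real datapoints lie outside $C$, and abstain if not.

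The flag is never output in error. If $P(C^c)>\alpha$, then by (F1) and $\alpha m\ge400$, the set $C$ is output with probability at most $e^{-\alpha m/32}<1/10$. This proves the error bound.

Now let $R=P$. If $P(C^c)\le\alpha/2$, then by (F1) the procedure abstains with probability at most $e^{-\alpha m/24}<1/10$. Suppose instead that $P(C^c)>\alpha/2$. We show that the sample contains a conflict with probability at least $9/10$.

Let $\mu(z)=\min\{P(z),\alpha/(2L)\}$. This measure has total mass at least $\alpha/2$. Indeed, if every point of $C$ has probability at least $\alpha/(2L)$, then $\mu(C)=\alpha/2$. If not, then $\mu=P$ on $C^c$. Call a group $x$ \emph{heavy} if $\mu(\{x\}\times V)\ge\alpha/(4k)$. The heavy groups have total mass at least $\alpha/4$. Let $\nu$ be the restriction of $\mu$ to these groups, normalized to be a distribution. Then
\[
P\ge\frac\alpha4\,\nu,\qquad \nu(y\mid x)\le\frac{\alpha/(2L)}{\alpha/(4k)}=2^{-D-1}\quad\text{for every heavy }x.
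\]
The $4^D\times4^D$ matrix with entries $(-1)^{\omega(y,y')}$ has orthogonal rows, so its operator norm is $2^D$. For independent $Y,Y'\sim\nu(\cdot\mid x)$, it follows that
\[
\E(-1)^{\omega(Y,Y')}\le2^D\sum_y\nu(y\mid x)^2\le\frac12 .
\]
Thus two draws from $\nu$, given that they fall in the same group, conflict with probability at least $1/4$.

Consider a block of $r=\lceil2\sqrt k\rceil+1\le4\sqrt k$ independent draws from $\nu$. By Maclaurin's inequality, the probability that their groups are all distinct is largest when the group is uniform on $[k]$. It is therefore at most $e^{-r(r-1)/(2k)}\le e^{-2}$. Conditioning on the groups and examining the first pair that shares one, we see that the block contains a conflict with probability at least $(1-e^{-2})/4>1/5$. Fourteen independent blocks are all free of conflicts with probability at most $(4/5)^{14}<1/20$.

Since $P\ge(\alpha/4)\nu$, each real datapoint can be generated by drawing from $\nu$ with probability $\alpha/4$, and from a residual distribution otherwise. The number of draws from $\nu$ is binomial with mean at least $100\sqrt k$. By (F1), it is below $56\sqrt k$ with probability less than $1/20$. As $14r\le56\sqrt k$, the sample contains a conflict with probability at least $9/10$.

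\paragraph{Part (b).}
Let $\Lambda=(\Lambda_1,\dots,\Lambda_k)$ consist of independent, uniformly random Lagrangian subspaces. Let $U$ be uniform on $\Z$, and let $U_\Lambda$ be uniform on $\{(x,y):y\in\Lambda_x\}$. With $P_0$ the point mass at $(1,0)$, set
\begin{equation}\label{eq:hardpair}
P_\Lambda=(1-2\alpha)P_0+2\alpha\,U_\Lambda,\qquad Q=(1-2\alpha)P_0+2\alpha\,U.
\end{equation}
Then $\dtv(P_\Lambda,Q)\le2\alpha$. By joint convexity, $\KL(P_\Lambda\|Q)\le2\alpha\,\KL(U_\Lambda\|U)=2\alpha D\log2\le2\alpha D$.

The support of $P_\Lambda$ contains no conflict, so the flag is incorrect. Since $P_\Lambda(C^c)\ge2\alpha\,U_\Lambda(C^c)$, a set $C$ is correct only if $U_\Lambda(C)\ge1/2$. Let $C$ be the output of the procedure, with $C=\emptyset$ if it flags or abstains. By Markov's inequality, it suffices to show that $\E\,U_\Lambda(C)\le1/4$.

Condition on the data, on the mixture component of each datapoint, and on the randomness of the procedure. This fixes $C$. Let $N_x$ be the number of draws from $U_\Lambda$ in group $x$. Let $W_x$ be the span of their labels, and let $w=\dim W_x\le N_x$. All Lagrangian subspaces have the same size, so $\Lambda_x$ is conditionally uniform among those that contain $W_x$. In particular, $W_x\subset\Lambda_x\subset W_x^\perp$.

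For $y,y'\in W_x^\perp\setminus W_x$, the subspaces $W_x+\langle y\rangle$ and $W_x+\langle y'\rangle$ are isotropic. By (F4), some $\omega$-preserving linear bijection fixes $W_x$ and sends $y$ to $y'$. All points of $W_x^\perp\setminus W_x$ are therefore equally likely to lie in $\Lambda_x$. If $N_x\le D/2$, their common conditional probability is
\[
\frac{2^D-2^w}{2^{2D-w}-2^w}=\frac1{2^{D-w}+1}\le2^{-D/2}.
\]
In that case, writing $C_x=\{y:(x,y)\in C\}$, the conditional mean of $|C_x\cap\Lambda_x|$ is at most $2^{D/2}+2^{-D/2}|C_x|$. If $N_x>D/2$, we use the bound $|C_x\cap\Lambda_x|\le2^D$.

Now $U_\Lambda(C)=(k2^D)^{-1}\sum_x|C_x\cap\Lambda_x|$ and $\sum_x|C_x|\le4k2^D$. Also $\E N_x=2\alpha n/k\le D/12$, so $\PP\{N_x>D/2\}\le1/6$. Hence
\[
\E\,U_\Lambda(C)\le\frac16+5\cdot2^{-D/2}\le\frac16+\frac5{64}<\frac14 .
\]

\paragraph{Part (c).}
Fix $\Lambda$, and consider a procedure with $n$ real datapoints that solves the task on $\{P=Q\}$. Give it the generator $P_\Lambda$. If the real distribution is also $P_\Lambda$, it outputs a set with probability at least $0.65$. If the real distribution is $(1-2\alpha)P_0+2\alpha U$, then every set of size at most $L$ has miscoverage at least $2\alpha(1-4\cdot2^{-D})>\alpha$. The procedure then outputs a set with probability at most $0.1$. The two samples are within total variation distance $2\alpha n$, so $2\alpha n\ge0.55$. \qed

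\subsection{Proof of Theorem~\ref{thm:law}}

For the upper bound, apply Theorem~\ref{thm:repair} to a procedure that certifies the task, with $\delta=1/10$, $\lambda=\log2$ and $T=\lfloor13m\kappa\rfloor+1$. This uses $mT\le m+13m^2\kappa$ real datapoints. The error probability is at most $1/10$ for all $(P,Q)$. When $\KL(P\|Q)\le\kappa$, the abstention probability is at most
\[
\frac{\log1.1}{\log2}+\frac1{13\log2}<\frac14 .
\]

For the lower bound, let $h\in[800/m,1]$ and $D\ge12$. Take the task of Section~\ref{sec:hard} with $\alpha=h/2$ and $k=\lfloor(mh/800)^2\rfloor\ge1$. It is $m$-certifiable by Proposition~\ref{prop:hard}(a). Since $k\ge(mh/800)^2/2$, Proposition~\ref{prop:hard}(b) gives
\begin{equation}\label{eq:lower}
\min\big\{\nkl(hD),\ \ntv(h)\big\}>\frac{kD}{12h}\ge\frac{m^2hD}{24\cdot800^2}.
\end{equation}

If $\kappa\ge9600/m$, choose $h=\min\{1,\kappa/12\}$ and $D=\max\{12,\lfloor\kappa\rfloor\}$. Then $h\ge800/m$ and $\kappa/2\le hD\le\kappa$. Since $m\le m^2\kappa$, the claim follows from \eqref{eq:lower}.

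If $\kappa<9600/m$, choose $h=800/m$ and $D=12$. Proposition~\ref{prop:hard}(c) gives $\nkl(\kappa)\ge\nkl(0)\ge m/1600$, while $m+m^2\kappa\le9601m$. \qed

\subsection{Proof of Corollary~\ref{cor:fano}}

Take a procedure with $n$ real datapoints that solves the task on $\{\KL(P\|Q)\le\kappa\}$, and give it the generator $Q$. Let $I$ be a uniformly random index, and let $E$ be the event that the output is correct for $P_I$. If the data are drawn from $P_I^n$, then $E$ has probability at least $0.65$. If they are drawn from $Q^n$, independently of $I$, then $E$ has probability at most $e^{-H}$. The KL divergence between these two joint laws is at most $n\kappa$. By (F2) and $H\ge2$,
\[
n\kappa\ge0.65H-\log2\ge0.3H.
\]
If the task is $m$-certifiable, Theorem~\ref{thm:law} now gives $m\kappa+13(m\kappa)^2\ge0.3H$. If $m\kappa<\sqrt H/10$, the left side would be less than $0.1\sqrt H+0.13H<0.3H$, a contradiction. \qed

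\subsection{Proofs of Corollaries~\ref{cor:tv}, \ref{cor:finite} and~\ref{cor:convex}}

\paragraph{Corollary~\ref{cor:tv}.}
Let $U$ be uniform on $\Z$. Since $\KL(P\|U)\le\log|\Z|$ for every $P$, starting $\Rep$ from $U$ gives the bound on $\ntv(1)$.

For general $\Delta$, start from $Q'=(mQ+U)/(m+1)$. Write $P=A+B$ with $A=\min\{P,Q\}$, so that $B$ has total mass $\dtv(P,Q)\le\Delta$. Since $Q'\ge(mA+U)/(m+1)$, the log-sum inequality gives
\[
\KL(P\|Q')\le\sum_zA(z)\log\frac{m+1}m+\sum_zB(z)\log\big((m+1)|\Z|B(z)\big)\le\frac1m+\Delta\log\big((m+1)|\Z|\big).
\]
The upper bound now follows from Theorem~\ref{thm:law}.

For the converse, use \eqref{eq:lower} with $h=\Delta$ and $D=\lfloor b/4\rfloor$. Since $b\ge5\log_2800>48$, we have $D\ge12$ and $D\ge b/5$. Also $|\Z|=k4^D\le m^22^{b/2}\le2^b$. We may therefore take $c_1=1/(120\cdot800^2)$. \qed

\paragraph{Corollary~\ref{cor:finite}.}
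Start $\Rep$ from $U$, with $\lambda=\log2$ and $T=\lfloor13m\log|\Z|\rfloor+1$. Use fresh synthetic datapoints for the first $T-1$ batches, and the real datapoints for the last. The generator $Q_\tau$ is independent of the real data, so the error probability is at most $1/10$ for all $(P,Q)$. If $P=Q$, all batches are drawn from $P$, and the abstention probability is at most $1/4$ as in the proof of Theorem~\ref{thm:law}.

Conversely, when the real and synthetic distributions both equal $P_\Lambda$, the procedure sees only $n+N$ independent draws from $P_\Lambda$. Proposition~\ref{prop:hard}(b) with $\alpha=1/2$ gives $n+N>kD/12\ge c_1m^2b$. \qed

\paragraph{Corollary~\ref{cor:convex}.}
After each update, replace $R^+$ by its projection onto $\mathcal M$ from (F3). The projection exists because $R\in\mathcal M$ and $\KL(R\|R^+)\le\lambda$. It does not increase the divergence from any $P\in\mathcal M$, so Lemma~\ref{lem:progress} holds for the projected update. All the generators $Q_t$ now lie in $\mathcal M$, and the proofs of Theorem~\ref{thm:repair} and of the upper bound in Theorem~\ref{thm:law} apply unchanged. For the last claim, start from the product of $\mu$ and the uniform distribution on $\Y$. Every $P\in\mathcal M$ has divergence at most $\log|\Y|$ from this generator. \qed

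\subsection{Proof of Theorem~\ref{thm:cond}}

\paragraph{Part (a).}
Given a generator $R$, choose a threshold rule $C$ with $R\{Y\notin C(x)\mid X=x\}=\alpha$ for every $x$ in the support of $R_X$. The procedure will output $C$ or abstain. For a real datapoint, write $\eta=\mathbf 1\{Y\notin C(X)\}-\alpha$, with the randomization of $C$ drawn independently for each datapoint.

Let $\Sigma=\E_R[\phi(X)\phi(X)^\top]$, with pseudoinverse $\Sigma^\dagger$, and let $\rho=4d/\ep$. Define
\[
\X_0=\big\{x:\phi(x)\in\operatorname{range}\Sigma,\ \phi(x)^\top\Sigma^\dagger\phi(x)\le\rho\big\},\qquad
\xi=\eta\,\mathbf 1\{X\in\X_0\}\,(\Sigma^\dagger)^{1/2}\phi(X).
\]
Then $\|\xi\|^2\le\rho$, and Markov's inequality gives $R_X(\X_0^c)\le\ep/4$. If $f=\beta^\top\phi$ is bounded by one, then $\|\Sigma^{1/2}\beta\|^2=\E_Rf^2\le1$. On $\X_0$ we have $f=\langle\Sigma^{1/2}\beta,(\Sigma^\dagger)^{1/2}\phi\rangle$. With $\theta=\E_P\xi$, it follows that
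\[
|\E_P[f(X)\eta]|\le P_X(\X_0^c)+\|\theta\|.
\]
So if $C$ is incorrect, then $P_X(\X_0^c)>\ep/2$ or $\|\theta\|>\ep/2$.

We use one test for each possibility, and abstain if either test rejects. Each test must reject with probability at least $0.95$ when its possibility holds, and with probability at most $0.05$ when $P=R$. For the first, by (F1), it suffices to count how many of $O(1/\ep)$ datapoints fall outside $\X_0$.

For the second test, let $A$ and $A'$ be the sums of $\xi$ over two disjoint blocks of $r$ real datapoints, and let $S=\langle A,A'\rangle$. Under $P$, put
\[
M=\E[AA^\top]=r\,\E[\xi\xi^\top]+r(r-1)\,\theta\theta^\top,\qquad \sigma^2=\E S^2=\tr M^2.
\]
Then $r\,\E[\xi\xi^\top]\preceq M$ and $r^2\|\theta\|^2\le\|M\|_{\mathrm{op}}\le\sigma$. If $\xi'$ is an independent copy of $\xi$, these relations give
\begin{align*}
r\,\E(\xi^\top M\xi)^2&\le\rho\sigma\cdot r\,\E[\xi^\top M\xi]\le\rho\sigma^3,\\
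r^2\,\E\langle\xi,\xi'\rangle^4&\le\rho^2\cdot r^2\,\E\langle\xi,\xi'\rangle^2\le\rho^2\sigma^2 .
\end{align*}
We apply (F5) three times: to $\langle A,A'\rangle$ given $A'$, to $M^{1/2}A'$, and to $\langle\xi,A'\rangle$ given an independent $\xi$. This yields
\begin{align*}
\E S^4&\le C_0\big[\E(A'^\top MA')^2+r\,\E\langle\xi,A'\rangle^4\big],\\
\E(A'^\top MA')^2&\le C_0\big[\sigma^4+\rho\sigma^3\big],\\
r\,\E\langle\xi,A'\rangle^4&\le C_0\big[\rho\sigma^3+\rho^2\sigma^2\big].
\end{align*}
If $\sigma\ge\rho$, then $\E S^4\le4C_0^2\sigma^4$. The Paley--Zygmund inequality then gives
\[
\PP\{S^2>\sigma^2/2\}\ge\frac{\sigma^4}{4\,\E S^4}\ge p:=\frac1{16C_0^2}.
\]

Take $r=\lceil8\sqrt{d/p}/\ep^2\rceil$, and call the event $\{S^2>r^4\ep^4/32\}$ an \emph{alarm}. If $\|\theta\|>\ep/2$, then $\sigma>r^2\ep^2/4\ge\rho$, so an alarm has probability at least $p$. If $P=R$, then $\E[\eta\mid X]=0$, so $\theta=0$. Also $\E[\xi\xi^\top]\preceq I$, and hence $\sigma^2\le r^2d$. By Markov's inequality, an alarm then has probability at most $32d/(r^2\ep^4)\le p/2$.

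Repeat this on fresh pairs of blocks, and reject if the fraction of alarms exceeds $3p/4$. Since $p$ is an absolute constant, (F1) shows that an absolute constant number of repetitions suffices. The two tests use $O(\sqrt d/\ep^2)$ real datapoints in total. The bound on $\nkl(\kappa)$ follows from Theorem~\ref{thm:law}.

\paragraph{Part (b).}
For $v\in\{-1,1\}^d$, let $P_v$ have $X$ uniform on $[d]$ and $P_v\{Y=1\mid X=x\}=\alpha+4\ep v_x$. Define $Q$ in the same way with conditional probability $\alpha$. Bounding the KL divergence by the chi-square divergence gives $\KL(P_v\|Q)\le\kappa_0$.

Given a threshold rule $C$, set $\hat v_x=1$ if $C(x)$ contains the label $1$ with positive probability, and $\hat v_x=-1$ otherwise. If $\hat v_x=-1$ and $v_x=1$, the miscoverage at $x$ is at least $\alpha+4\ep$. If $\hat v_x=1$ and $v_x=-1$, then $C(x)$ always contains the label $0$, so the miscoverage at $x$ is at most $\alpha-4\ep$.

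The supremum over $f$ in \eqref{eq:cond} equals the average over $x$ of the absolute difference between the miscoverage and $\alpha$. So $C$ is correct for $P_v$ only if $v$ and $\hat v$ differ in at most $d/4$ coordinates. By Hoeffding's inequality, this holds for at most a fraction $e^{-d/8}$ of the vectors $v$. Corollary~\ref{cor:fano} with $H=d/8\ge2$ and $\kappa=\kappa_0$ gives both lower bounds. Finally, $\ntv(1)\ge\nkl(\kappa_0)$ by definition. \qed

\end{document}
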